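# How Long Must an Explanation Be? A Worst-Case Dichotomy for Teaching Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Attaching an explanation to each teaching example can shorten a lesson dramatically. We determine which semialgebraic hypothesis classes admit such a gain in the worst case, allowing any finite-valued explanation that depends on one hypothesis and one example. The answer depends on whether a decision boundary can be rotated about one of its points. If it cannot, highlighting the attributes that exceed certain thresholds teaches a noise-free learner exactly with a constant number of examples, on every instance in general position. If it can, as for linear classifiers in the plane, every finite explanation scheme needs $\Omega(1/\epsilon)$ examples to reach error $\epsilon$ on some instance. For classes of the second kind defined by integer polynomials, we also find the explanation length needed when examples and parameters have $B$ bits of precision: $\Theta(\log B)$ bits are necessary and sufficient to teach a noise-free learner exactly with a constant number of examples. For linear classifiers in any fixed dimension $k\ge2$, the length is $(1+o(1))\log_2B$. The lower bounds come from a quantitative Ramsey theorem for points and lines.

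## 1 Introduction

Can a well-designed explanation make any hypothesis easy to teach? If highlighting a few attributes is not enough, how much more must the teacher say?

Chen et al. (2018) model an explanation as a finite-valued intermediate label, such as a mask over attributes. Each hypothesis of the learner predicts both the label and the explanation, and loses weight when it gets either wrong. They exhibit instances on which explanations help by an arbitrarily large factor, and they propose generating explanations for arbitrary hypothesis classes. Their approximation guarantee compares a greedy teacher with the best teacher that uses the *same* explanations. It leaves open whether good explanations exist for a given class.

This question cannot be settled by examining particular explanation methods. An explanation could encode a direction, a digit of a confidence score, or a hash of the teacher's parameters. A lower bound has to defeat all such devices.

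**Our contribution.** We answer the question for semialgebraic classes, which include linear and polynomial classifiers, decision trees of fixed size, and ReLU networks of fixed architecture. The explanation scheme is designed for the class and then evaluated on the worst pool, prior and target. Upper bounds are for noise-free learners, and constants may depend on the class.

We first prove a dichotomy (Theorem 5). A class has a *pivot* if a small change of parameters can rotate a decision boundary about one of its points. Without a pivot, the boundary is assembled from finitely many comparisons between an attribute and a threshold. Revealing these comparisons makes a constant number of examples sufficient, outside a set of ties of measure zero. With a pivot, every finite scheme needs $\Omega(1/\epsilon)$ examples. Up to a logarithmic factor, this is the cost of showing random examples with no explanations.

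We then quantify the obstruction (Theorem 6). For a class that has a pivot and is defined by integer polynomials, exact teaching at precision $B$ has three regimes.

| Bits per explanation | Worst-case number of examples, for the best scheme |
|---|---|
| $0$ | $2^{\Theta(B)}$ |
| any constant $\ge1$ | between $\Omega(B/\log B)$ and $O(B)$ |
| $C\log B$, for a large enough constant $C$ | $O(1)$ |

More precisely, a scheme with $q$ symbols that always succeeds with $t$ examples must have $qt=\Omega(B/\log B)$. For linear classifiers this is nearly attained by a simple explanation: the teacher's confidence, rounded on a logarithmic scale.

## 2 Related Work

**Machine teaching.** Goldman & Kearns (1995) study teaching with labels. Singla et al. (2014) give a greedy teacher for a stochastic learner, which Chen et al. (2018) extend to explanations. These works optimize the examples for a given form of feedback, whereas we also optimize the feedback. With labels alone, points in convex position force $\Omega(1/\epsilon)$ examples for halfplanes (Dasgupta, 2004). The star number of Hanneke & Yang (2015) abstracts this obstruction.

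**Enriched queries.** The closest results come from active learning and concern particular queries. Kane et al. (2017) show that comparisons between two examples give an exponential gain for halfplanes, but none for halfspaces in $\mathbb R^3$ at unbounded precision. Hopkins et al. (2021) obtain an exponential gain for boxes by asking which constraint an example violates. Ben-Eliezer et al. (2022) show that signs of derivatives suffice for univariate polynomial classifiers and fail for bivariate ones, and ask whether other queries would work. Boxes and univariate classes have no pivot, while bivariate polynomial classifiers have one. For the latter, our lower bound excludes every finite family of finite-valued queries about a single example.

**Combinatorial and analytic tools.** The configuration behind our lower bound is the one excluded by the semi-equations of Chernikov & Mennen (2022). They and Basit et al. (2021) relate combinations of threshold relations to linearity of o-minimal structures. Göös et al. (2026) prove a bound logarithmic in the bit length for a different quantity, the randomized communication complexity of point–line incidence.

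Our incidence estimates follow the high–low method of Roth (1972) and Guth et al. (2019), with a rescaling of point–line pairs as in Cohen et al. (2025). We prove the versions we need. The pivot condition is a form of the rotational curvature of Phong & Stein (1986). Our confidence scheme uses barycentric spanners (Awerbuch & Kleinberg, 2008). Inference from approximate margins also appears in Hopkins et al. (2020).

## 3 Problem Statement

### 3.1 Hypothesis class and explanations

A hypothesis class $\mathcal H$ is a family of classifiers $h_\theta:\mathbb R^k\to\{-1,+1\}$ indexed by $\theta\in\mathbb R^p$. It is *semialgebraic* if $h_\theta(x)$ is determined by the signs of finitely many polynomials in $(\theta,x)$.

An *explanation scheme* is a map $f:\mathbb R^p\times\mathbb R^k\to\Sigma$ into a finite set of $q$ symbols. Its *length* is $\log_2q$, and $q=1$ is label-only teaching. The scheme is fixed before the teaching instance. It need not be interpretable, computable or even measurable.

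### 3.2 Teaching protocol and model of learner

An *instance* consists of a finite pool $\mathcal X\subset\mathbb R^k$, a finitely supported prior $\pi$ on $\mathbb R^p$, and a target $\theta^*$ in its support. It *avoids* a set $Z\subset\mathbb R^p\times\mathbb R^k$ if $\operatorname{supp}\pi\times\mathcal X$ is disjoint from $Z$.

The teacher picks $S\subseteq\mathcal X$ and reveals $h_{\theta^*}(x)$ and $f(\theta^*,x)$ for each $x\in S$. For each such $x$, the learner leaves the weight of $\theta$ unchanged if $\theta$ predicts both correctly. Otherwise she multiplies it by a discount in $[0,1]$. She then samples a hypothesis from the normalized weights. She is *noise-free* if all discounts are zero.

Let $\mathrm{err}(\theta)$ be the fraction of $\mathcal X$ on which $h_\theta$ and $h_{\theta^*}$ differ. The teaching cost is
$$\mathrm{OPT}(\epsilon)=\min\{|S|:\ \mathbb E[\mathrm{err}(\theta)\mid S]\le\epsilon\}.$$

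Our lower bounds hold for all discounts. Our upper bounds extend to discounts at most $\nu\in(0,1)$ if each example may be repeated $\lceil\log(1/(\pi(\theta^*)\epsilon))/\log(1/\nu)\rceil$ times.

Chen et al. (2018) place independent priors on an attention function and a decision function. Our instances have this form when the label is appended to the explanation and a single decision function reads it off. If some other factorization is prescribed, with independent priors on its factors, our construction gives the weaker bound $\Omega(\epsilon^{-1/2})$ (see §7.1).

### 3.3 An obstruction to fast teaching

A *crown* of size $n$ for $f$ consists of $\theta_1,\dots,\theta_n$, examples $x_1,\dots,x_n$, and a symbol $\sigma$ such that
$$h_{\theta_i}(x_i)=-1\ \text{ for all } i,\qquad h_{\theta_i}(x_j)=+1\ \text{ and }\ f(\theta_i,x_j)=\sigma\ \text{ for all } i\ne j.$$
Each hypothesis has one exceptional example, and its explanations of the other examples give no sign of it.

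**Proposition 1.** *A crown of size $n+1$ contains an instance with $\pi(\theta^*)=1/2$ on which every teaching set $S$ leaves expected error at least $(n-|S|)/(2n^2)$.*

## 4 The Dichotomy

We call $(\theta_0,x_0)$ a *pivot* of $\mathcal H$ if there is a $C^3$ function $P$ on a neighborhood of it with the following properties. Derivatives are taken at $(\theta_0,x_0)$.

1. $P(\theta_0,x_0)=0$, and $h_\theta(x)=\operatorname{sign}P(\theta,x)$ wherever $P\ne0$.
2. $\nabla_\theta P\ne0$ and $\nabla_xP\ne0$.
3. There are $\alpha\perp\nabla_\theta P$ and $\beta\perp\nabla_xP$ with $\alpha^\top(\nabla_\theta\nabla_xP)\beta\ne0$.

To first order, moving $\theta_0$ along $\alpha$ keeps $x_0$ on the decision boundary and turns the boundary's normal. Linear classifiers with a bias and $k\ge2$ have pivots, as do discs with a free center. Axis-parallel decision trees have none, and neither does any class with $k=1$.

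We begin with halfplanes. For a line $\ell=(a,b)$ and a point $z=(u,v)$, let
$$\rho(\ell,z)=v-au-b.$$
Put $L_0=[0,1)\times[-1,1)$ and $A_0=[0,1)^2$. Our main technical result says that every coloring of line–point pairs contains a large crown with a controlled margin.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $\chi$ be a Borel coloring of $L_0\times A_0$ with $q$ colors, and put $\gamma=(qn)^{-Cqn}$. Then there are $\ell_1,\dots,\ell_n\in L_0$, $z_1,\dots,z_n\in A_0$ and a color $\sigma$ such that*
$$\rho(\ell_i,z_i)\le-\gamma\ \text{ for all } i,\qquad\rho(\ell_i,z_j)\ge\gamma\ \text{ and }\ \chi(\ell_i,z_j)=\sigma\ \text{ for all } i\ne j.$$

Ramsey's theorem applied to points on a convex curve does not give this. It produces one color for $i<j$ and another for $i>j$, and the two can differ, because an explanation can say on which side of the point of tangency an example lies. We therefore build the configuration adaptively, adding one line and one point at each of a sequence of scales.

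Near a pivot, every class looks like halfplanes after rescaling. This transfers Lemma 2 to any such class.

**Lemma 3.** *If $\mathcal H$ has a pivot, there is $c>0$ such that the following holds for all large $B$. For every scheme with $q$ symbols, every translate of the grid $2^{-B}\mathbb Z^{p+k}$, and every $n\ge2$ with $qn\log(qn)\le cB$, there is a crown of size $n$ whose pairs $(\theta_i,x_j)$ all lie on that grid, within distance $1$ of the pivot. For $q=1$ this holds for all $n\le2^{cB}$.*

Conversely, the absence of a pivot forces a global threshold structure.

**Lemma 4.** *Let $\mathcal H$ be semialgebraic with no pivot. Then there are*

- *closed semialgebraic sets $\Theta_0\subset\mathbb R^p$ and $X_0\subset\mathbb R^k$ with empty interior,*
- *a closed semialgebraic set $Y\subset\mathbb R^{p+k}$ of codimension at least $2$, and*
- *semialgebraic functions $\tau_1,\dots,\tau_J$ on $\mathbb R^p$ and $\phi_1,\dots,\phi_J$ on $\mathbb R^k$, continuous off $\Theta_0$ and $X_0$ respectively,*

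*such that the set*
$$\Omega=\{(\theta,x)\notin Y:\ \theta\notin\Theta_0,\ x\notin X_0,\ \phi_j(x)\ne\tau_j(\theta)\text{ for all }j\}$$
*has complement of measure zero, and $h_\theta(x)$ agrees almost everywhere with a locally constant function on $\Omega$.*

We view the $\phi_j$ as attributes derived from the example, and the $\tau_j$ as thresholds set by the hypothesis.

**Theorem 5.** *Let $\mathcal H$ be semialgebraic.*

*(a) Suppose $\mathcal H$ has no pivot, and let $f(\theta,x)=(\mathbf 1[\phi_j(x)>\tau_j(\theta)])_{j\le J}$. There are an integer $t$ and a set $Z$ of measure zero such that, for a noise-free learner, every instance avoiding $Z$ has $\mathrm{OPT}(0)\le t$.*

*(b) Suppose $\mathcal H$ has a pivot. For every explanation scheme, every set $Z$ of measure zero, and every $0<\epsilon\le1/4$, some instance avoiding $Z$ has $\pi(\theta^*)=1/2$ and*
$$\mathrm{OPT}(\epsilon)\ge\frac1{16\epsilon}.$$
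*Part (b) holds even if $\mathcal H$ is not semialgebraic.*

The gain in (a) is real: intervals on the line have no pivot, yet need $\Omega(1/\epsilon)$ examples with labels alone. The bound in (b) is nearly tight. A semialgebraic class has finite VC dimension, so $O(\epsilon^{-1}\log\epsilon^{-1})$ random labeled examples suffice for a noise-free learner (Blumer et al., 1989).

In the instance of Proposition 1, no label can be inferred from the feedback on all other examples. Hence a class with a pivot has infinite inference dimension, in the sense of Kane et al. (2017), for every finite family of finite-valued queries about single examples.

## 5 Explanations of Optimal Length

Call a number *$B$-bit* if it is a multiple of $2^{-B}$ with absolute value at most $2^B$. An instance is $B$-bit if all coordinates of its examples and hypotheses are. For a noise-free learner, define
$$\mathrm{Cost}(B,q)=\min_{f\text{ with at most }q\text{ symbols}}\ \ \max_{B\text{-bit instances}}\mathrm{OPT}(0).$$
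Here the scheme may depend on $B$.

**The confidence scheme.** Write each defining polynomial of $\mathcal H$ as $P(\theta,x)=\langle w(\theta),\psi(x)\rangle$, where $\psi(x)\in\mathbb R^D$ lists its monomials in $x$. For each $P$, the explanation reports the sign of $P(\theta,x)$ and, if it is nonzero, the integer
$$\left\lfloor\log_{1+1/D}|P(\theta,x)|\right\rfloor.$$
For each $P$, the teacher shows two groups of at most $D$ examples.

1. Among the examples with $P(\theta^*,x)=0$, she picks some whose vectors $\psi(x)$ form a basis for the span of all of them.
2. Among the others, she picks a basis of maximum volume from the vectors $\psi(x)/P(\theta^*,x)$.

**Theorem 6.** *Let $\mathcal H$ be defined by polynomials with integer coefficients, and suppose it has a pivot. There are $c,C>0$ such that for all large $B$:*

*(a) $2^{cB}\le\mathrm{Cost}(B,1)\le2^{CB}$;*

*(b) $\mathrm{Cost}(B,q)\ge cB/(q\log B)$ for every $q$, and $\mathrm{Cost}(B,2)\le CB$;*

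*(c) the confidence scheme has at most $B^C$ symbols and teaches every $B$-bit instance exactly with at most $C$ examples.*

*For linear classifiers with a bias in fixed dimension $k\ge2$, the confidence scheme uses $O(B)$ symbols and at most $2k+2$ examples. For any fixed $t\ge2k+2$, the least length that achieves cost $t$ therefore lies between*
$$\log_2B-\log_2\log_2B-O(1)\qquad\text{and}\qquad\log_2B+O(1).$$

## 6 Conclusion

For semialgebraic classes in general position, explanations of fixed length give lessons of bounded size exactly when the class has no pivot. With a pivot, the length must grow with the precision, and for integer polynomials rounded confidence achieves the optimal order of growth.

These are worst-case statements, so they do not preclude large gains on a particular data set. Two questions remain open: the exact trade-off for intermediate numbers of symbols, and the corresponding classification for explanations that relate several examples.

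## 7 Proofs

### 7.1 Crowns

*Proof of Proposition 1.* Take the pool $\{x_1,\dots,x_n\}$ and the target $\theta_{n+1}$. Give the target mass $1/2$ and every other $\theta_i$ mass $1/(2n)$. If $x_i\notin S$, then $\theta_i$ is never discounted, and its error is $1/n$. The total weight is at most $1$, so the expected error is at least $(n-|S|)/(2n^2)$. □

Suppose instead that $h_\theta$ has a prescribed factorization into the attention function $f(\theta,\cdot)$ and a decision function, and that their priors must be independent. Choose the two factors independently and uniformly from those of the crown. Each $\theta_i$ then has mass at least $(n+1)^{-2}$, so the expected error is at least $(n-|S|)/(n(n+1)^2)$. Taking the largest $n$ with $(n+1)^2\le1/(2\epsilon)$ forces $|S|\ge n/2$, which is the bound stated in §3.2.

### 7.2 The Ramsey theorem for points and lines

In this subsection $C$ denotes absolute constants, $|\cdot|$ is Lebesgue measure, and all sets are Borel. Fix a parameter $\Lambda\ge\max(q,2)$, and write $X\gtrsim Y$ for $X\ge\Lambda^{-C}Y$.

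**Incidences.** For $G\subseteq L_0\times A_0$ let
$$I_s(G)=\iiint\mathbf 1_G\big((a,b),(u,au+b+s)\big)\,da\,db\,du,$$
and write $I_s(L,A)=I_s(L\times A)$. The part of $G$ on which $\rho$ lies in a given interval has measure equal to the integral of $I_s(G)$ over that interval.

A *flag* is a pair $(\ell,z)$ with $\rho(\ell,z)=0$, and we give it coordinates $(u,a,v)$. The flags of $L_0\times A_0$ form the cube $W=[0,1)^3$, and $I_0(G)$ is the volume of the flags of $G$. A *state* is a pair of sets $L\subseteq L_0$, $A\subseteq A_0$.

**Zooms.** Let $\lambda\le1$ be a power of two, let $u_0,a_0\in[0,1)$ be multiples of $\lambda$, and let $v_0\in\mathbb R$. The corresponding *zoom* $T$ of scale $\lambda$ acts on points and lines by
$$T(u,v)=(u_0+\lambda u,\ v_0+\lambda a_0u+\lambda^2v),$$
$$T(a,b)=(a_0+\lambda a,\ v_0-a_0u_0-\lambda u_0a+\lambda^2b).$$
Direct substitution shows that $\rho(T\ell,Tz)=\lambda^2\rho(\ell,z)$ and that a composition of zooms is a zoom. Thus $T$ acts on flags, multiplying volumes by $\lambda^4$. For fixed $\lambda$, the sets $TW$ with $v_0\in\lambda^2\mathbb Z$ partition $[0,1)^2\times\mathbb R$. We call them *tiles*. A state $(L',A')$ *refines* $(L,A)$ *through* $T$ if $TL'\subseteq L$ and $TA'\subseteq A$.

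Call a planar set $E$ *$m$-diffuse* if $|E\cap Q|\le m\delta^{15/8}$ for every $\delta>0$ and every axis-parallel square $Q$ of side $\delta$. Subsets of an $m$-diffuse set are $m$-diffuse. An $m$-diffuse subset of $L_0$ or $A_0$ has area at most $2m$.

The proof has three ingredients. Lemma 7 compares near-incidences with incidences. Lemma 8 makes a state diffuse. Lemma 9 adds one line and one point to the crown.

**Lemma 7.** *Let $(L,A)$ be a state with $L$ $m$-diffuse and $A$ $m'$-diffuse. For $|s|\le1$,*
$$|I_s(L,A)-I_0(L,A)|\le C|s|^{1/4}\big(mm'|L||A|\big)^{1/2}\le2C|s|^{1/4}mm'.$$

*Proof.* Write $e(y)=\exp(2\pi iy)$, and put
$$F_\xi(a)=\int\mathbf 1_L(a,b)e(\xi b)\,db,\qquad G_\xi(u)=\int\mathbf 1_A(u,v)e(-\xi v)\,dv.$$
Plancherel's theorem in $b$ gives
$$I_s(L,A)=\int e(\xi s)K(\xi)\,d\xi,\qquad K(\xi)=\iint F_\xi(a)G_\xi(u)e(\xi au)\,da\,du.$$
The triple integral converges absolutely by Cauchy–Schwarz in $\xi$. Plancherel's theorem also gives, for any $g_1,g_2\in L^2(\mathbb R)$ of compact support,
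$$\Big|\iint g_1(a)g_2(u)e(\xi au)\,da\,du\Big|\le|\xi|^{-1/2}\|g_1\|_2\|g_2\|_2.\tag{7.1}$$

Let $R=1+|\xi|$. Define $\tilde F_\xi,\tilde G_\xi\in H^1(\mathbb R)$ by $(1+R^{-1}\partial)\tilde F_\xi=F_\xi$ and $(1+R^{-1}\partial)\tilde G_\xi=G_\xi$. Fix a smooth, compactly supported $w$ equal to $1$ on $[0,1]$. Integration by parts gives
$$K(\xi)=\iint\tilde F_\xi(a)\tilde G_\xi(u)\,(1-R^{-1}\partial_a)(1-R^{-1}\partial_u)\big[w(a)w(u)e(\xi au)\big]\,da\,du.$$
Since $|\xi|\le R$, the differentiated kernel is a sum of boundedly many terms $w_1(a)w_2(u)e(\xi au)$, with $w_1,w_2$ compactly supported and bounded by $C$. By (7.1),
$$|K(\xi)|\le C|\xi|^{-1/2}\|\tilde F_\xi\|_2\|\tilde G_\xi\|_2.$$
Treating $|\xi|\le1$ and $|\xi|>1$ separately, we have $|e(\xi s)-1|\,|\xi|^{-1/2}\le C|s|^{1/4}R^{-1/4}$. Therefore
$$|I_s-I_0|\le C|s|^{1/4}\Big(\int R^{-1/4}\|\tilde F_\xi\|_2^2\,d\xi\Big)^{1/2}\Big(\int R^{-1/4}\|\tilde G_\xi\|_2^2\,d\xi\Big)^{1/2}.$$

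The Fourier transform of $\tilde F_\xi$ at $\zeta$ is $\widehat{\mathbf 1_L}(\zeta,-\xi)/(1+2\pi i\zeta/R)$. Moreover,
$$\frac{R^{-1/4}}{1+\zeta^2/R^2}\le(R^2+\zeta^2)^{-1/8}\le|(\zeta,\xi)|^{-1/4}.$$
So the first integral is at most
$$\int_{\mathbb R^2}|\widehat{\mathbf 1_L}(\omega)|^2|\omega|^{-1/4}\,d\omega=C\iint_{L\times L}|y-y'|^{-7/4}\,dy\,dy'.$$
This equality is the Fourier formula for Riesz energy (Mattila, 2015, Theorem 3.10). Splitting into dyadic annuli around $y$ bounds the right side by
$$C|L|\sum_{j\ge-2}2^{7j/4}\,m\,2^{-15j/8}\le Cm|L|.$$
The second integral is at most $Cm'|A|$ in the same way. □

**Lemma 8.** *Suppose $I_0(L,A)\ge2^{-\Lambda}$. Then some state $(L',A')$ refines $(L,A)$ through a zoom of some scale $\lambda$, with $L'$ $m$-diffuse and $A'$ $m'$-diffuse for some $m,m'>0$, and*
$$\lambda^{1/8}I_0(L',A')\gtrsim I_0(L,A),\qquad I_0(L',A')\gtrsim mm'.$$

*Proof.* For a zoom $T$ of scale $\lambda$, let $D(T)\le1$ be the fraction of $TW$ occupied by flags of $L\times A$. Choose $T$ so that $\lambda^{1/8}D(T)$ is at least half its supremum, and at least its value $I_0(L,A)$ at the identity. Put
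$$L_1=T^{-1}L\cap L_0,\qquad A_1=T^{-1}A\cap A_0.$$
Let $\Gamma$ be the set of flags of $L_1\times A_1$, and let $\iota=|\Gamma|=D(T)\ge2^{-\Lambda}$. Since zooms compose, every tile of scale $\delta$ meets $\Gamma$ in volume at most $2\delta^{31/8}\iota$.

For dyadic $\delta\le1$, divide $L_0$ and $A_0$ into grid squares of side $\delta$. The flags of a product $Q\times Q'$ of such squares meet $O(1/\delta)$ tiles of scale $\delta$. Hence
$$|\Gamma\cap(Q\times Q')|\le C\delta^{23/8}\iota.\tag{7.2}$$
Each square shares flags with $O(1/\delta)$ squares of the other kind. So the flags of $\Gamma$ whose line, or whose point, lies in a given square have volume at most $C\delta^{15/8}\iota$.

Define the *degree* of a line as the length of the set of $u$-coordinates of its flags in $\Gamma$. Define the degree of a point likewise, using $a$-coordinates. Degrees are at most $1$. Lines and points of degree below $\iota/8$ carry flags of total volume at most $3\iota/8$. The other degrees fall into $O(\Lambda)$ dyadic ranges. Hence there are $d,d'$ such that the lines $L'$ of degree in $[d,2d)$ and the points $A'$ of degree in $[d',2d')$ satisfy
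$$\iota':=I_0(L',A')\gtrsim\iota.$$
This proves the first inequality. For every grid square, $d\,|L'\cap Q|\le C\delta^{15/8}\iota$. Thus $L'$ is $m$-diffuse with $m=C\iota/d$. Similarly, $A'$ is $m'$-diffuse with $m'=C\iota/d'$.

For the second inequality, call a line square *heavy* if $|L'\cap Q|\ge\delta^2\iota'/(16d)$, and a point square heavy if $|A'\cap Q'|\ge\delta^2\iota'/(16d')$. There are at most $2\delta^{-2}$ squares of each kind, so the other squares carry flags of $L'\times A'$ of total volume at most $\iota'/2$. By (7.2), there are $\gtrsim\delta^{-23/8}$ products of two heavy squares that contain a flag.

Each such product meets $L'\times A'$ in measure $\gtrsim\delta^4mm'$, and $|\rho|\le4\delta$ throughout it. Consequently
$$\int_{-4\delta}^{4\delta}I_s(L',A')\,ds\gtrsim\delta^{9/8}mm',$$
with an implied constant independent of $\delta$. For $\delta\le1/4$, Lemma 7 now yields
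$$\iota'\ge\big(\Lambda^{-C}\delta^{1/8}-C\delta^{1/4}\big)mm'.$$
Take a dyadic $\delta$ within a factor $2$ of $\Lambda^{-C'}$, for a large enough absolute constant $C'$. This gives $\iota'\gtrsim mm'$. □

**Lemma 9.** *Let $(L,A)$ be a state with $L$ $m$-diffuse, $A$ $m'$-diffuse, and $\iota:=I_0(L,A)\gtrsim mm'>0$. Let $\chi$ be a Borel $q$-coloring of $L\times A$. Then there are $\ell'\in L$, $z'\in A$, a color $\sigma$, and a state $(L',A')$ refining $(L,A)$ through a zoom $T$ of scale $\lambda\gtrsim1$, such that:*

1. *$I_0(L',A')\gtrsim\iota$;*
2. *$\rho(\ell',z')\le-\lambda$;*
3. *for all $\ell\in TL'$ and $z\in TA'$, both $(\ell,z')$ and $(\ell',z)$ have color $\sigma$ and $\rho\ge\lambda$.*

*Proof.* Let $\eta=1/(100q)$. Choose powers of two $\kappa\le1/2$ and then $r\le\kappa^2/5$ so that
$$\kappa^{1/4}mm'\le c\,\iota/q,\qquad\kappa^{-2}r^{1/4}mm'\le c\,\iota/q,\tag{7.3}$$
where $c$ is a sufficiently small absolute constant. Since $\iota\gtrsim mm'$ and $q\le\Lambda$, we can do so with $\kappa,r\gtrsim1$. Let $\mu$ be Lebesgue measure on line–point pairs, divided by $r$.

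*Step 1: a popular color.* By Lemma 7, $I_s(L,A)\in[\iota/2,2\iota]$ for $0\le s\le3r$. So for some color $\sigma$, the sets
$$N=\{(\ell,z)\in L\times A:\ r\le\rho\le2r,\ \chi=\sigma\},\qquad N^+=\{(\ell,z)\in L\times A:\ 0\le\rho\le3r\}$$
satisfy $\mu(N)\ge\iota/(2q)$ and $\mu(N^+)\le6\iota$. Subscripts will denote their sections at a fixed line or point.

For $\ell\in L$, let $U(\ell)$ be the largest multiple $y$ of $\kappa$ in $[0,1]$ such that
$$|\{(u,v)\in N_\ell:\ u\ge y\}|>\eta\,|N^+_\ell|,$$
or $0$ if there is none. For $z\in A$, define $V(z)$ in the same way, using the slopes of the lines in $N_z$. Call $(\ell,z)\in L\times A$ *good* if
$$u<U(\ell)-\kappa\qquad\text{and}\qquad a<V(z)-\kappa.$$
Let $G$ be the set of good pairs.

*Step 2: many pairs of $N$ are good.* By the maximality of $U$, the pairs of $N$ with $u\ge U(\ell)+\kappa$ have $\mu$-measure at most $6\eta\iota$.

The pairs with $U(\ell)-\kappa\le u<U(\ell)+\kappa$ form the union of the products $L^i\times A^i$, where
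$$L^i=\{\ell\in L:U(\ell)=i\kappa\},\qquad A^i=\{z\in A:(i-1)\kappa\le u<(i+1)\kappa\}.$$
For a fixed line, the points of $A^i$ with $|\rho|\le\kappa$ lie in a square of side $4\kappa$. So the average of $I_s(L^i,A^i)$ over $|s|\le\kappa$ is at most $C\kappa^{7/8}m'|L^i|$. By Lemma 7, every $I_s(L^i,A^i)$ with $|s|\le\kappa$ is within $C\kappa^{1/4}(mm'|L^i||A^i|)^{1/2}$ of this average. We have $\sum_i|L^i|\le2m$ and $\sum_i|A^i|\le4m'$. Cauchy–Schwarz and (7.3) then give
$$\sum_iI_s(L^i,A^i)\le C\kappa^{1/4}mm'\le\eta\iota\qquad(|s|\le\kappa).$$

Thus the first condition for being good fails on a part of $N$ of $\mu$-measure at most $7\eta\iota$. The same argument applies to the second condition: for a fixed point, the lines with $|\rho|\le\kappa$ and slope in an interval of length $2\kappa$ also lie in a square of side $4\kappa$. Hence $\mu(N\cap G)\ge\iota/(4q)$, and so $I_s(G)\ge\iota/(4q)$ for some $s\in[r,2r]$.

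*Step 3: many flags are good.* Fix the grid intervals of length $\kappa$ that contain $u$ and $a$. The first condition for being good then depends only on $\ell$, and the second only on $z$. So $G$ is a disjoint union of $\kappa^{-2}$ product sets. By Lemma 7 and (7.3),
$$I_0(G)\ge\frac{\iota}{4q}-C\kappa^{-2}r^{1/4}mm'\ge\frac\iota{8q}.$$
Let $\lambda=r/4$. The tiles of scale $\lambda$ that meet $W$ have total volume at most $2$. So good flags occupy at least a fraction $\iota/(16q)$ of some tile $TW$.

*Step 4: choosing $\ell'$ and $z'$.* Let $\bar\ell$ and $\bar z$ be the images under $T$ of the line $(0,0)$ and the point $(0,0)$. By the formulas for $T$,
$$|\rho(\ell,z')-\rho(\bar\ell,z')|\le2\lambda,\qquad|\rho(\ell',z)-\rho(\ell',\bar z)|\le2\lambda$$
for all $\ell\in TL_0$, $z\in TA_0$, $\ell'\in L_0$ and $z'\in A_0$. Put
$$A^*=\{z'\in A:\ r/2\le\rho(\bar\ell,z')\le5r/2\},\qquad L^*=\{\ell'\in L:\ r/2\le\rho(\ell',\bar z)\le5r/2\}.$$
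Since $2\lambda=r/2$, every good flag $(\ell,z)$ in the tile satisfies
$$N_\ell\subseteq A^*\subseteq N^+_\ell,\qquad N_z\subseteq L^*\subseteq N^+_z.$$
It also has $U(\ell),V(z)>0$, so the strict inequalities defining $U(\ell)$ and $V(z)$ hold. In particular, $A^*$ and $L^*$ have positive area.

Draw $z'=(u',v')\in A^*$ and $\ell'=(a',b')\in L^*$ independently and uniformly. For each good flag in the tile, with probability at least $\eta^2$,
$$(\ell,z')\in N,\qquad(\ell',z)\in N,\qquad u'-u>\kappa,\qquad a'-a>\kappa.\tag{7.4}$$
By Fubini's theorem, some choice of $(\ell',z')$ satisfies (7.4) for flags occupying at least a fraction $\eta^2\iota/(16q)$ of the tile. For any one of these flags,
$$\rho(\ell',z')=\rho(\ell,z')+\rho(\ell',z)-\rho(\ell,z)-(a'-a)(u'-u)\le4r-\kappa^2\le-r.$$
This proves claim 2. Finally, let
$$L'=\{\ell\in L_0:(T\ell,z')\in N\},\qquad A'=\{z\in A_0:(\ell',Tz)\in N\}.$$
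Then $I_0(L',A')\ge\eta^2\iota/(16q)$, which is claim 1. Claim 3 holds by the definition of $N$. □

*Proof of Lemma 2.* Let $M=qn$ and $\Lambda=C_0M^2$. Start from $(L_0,A_0)$ and run $M$ rounds. Each round applies Lemma 8 and then Lemma 9, with $\chi$ pulled back through all zooms made so far.

Let $(L_j,A_j)$ be the state after $j$ rounds, and let $\lambda_j$ be the scale of the composite zoom. The potential
$$\Phi_j=\lambda_j^{1/8}I_0(L_j,A_j)$$
satisfies $\Phi_0=1$ and $\Phi_{j+1}\ge\Lambda^{-C}\Phi_j$. For $C_0$ large enough, $\Lambda^{-CM}\ge2^{-\Lambda}$. Since $I_0(L_j,A_j)\ge\Phi_j$, the hypothesis of Lemma 8 holds in every round. Since $I_0\le1$, we also have $\lambda_M\ge\Phi_M^8\ge\Lambda^{-8CM}$.

Let $\ell_j,z_j,\sigma_j$ be the line, point and color from round $j$, in the original coordinates. Zooms multiply $\rho$ by the square of their scale, so $\rho(\ell_j,z_j)\le-\lambda_M^2$. For $i<j$, both $\ell_j$ and $z_j$ come from the state left by round $i$. Hence $(\ell_j,z_i)$ and $(\ell_i,z_j)$ both have color $\sigma_i$ and $\rho\ge\lambda_M^2$.

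Some $n$ rounds share the same color, and we keep those. Finally, $\lambda_M^2\ge(qn)^{-C'qn}$ for an absolute constant $C'$. □

### 7.3 Classes with a pivot

From here on, constants may depend on $\mathcal H$.

*Proof of Lemma 3.* Rescale $\alpha$ so that $\alpha^\top(\nabla_\theta\nabla_xP)\beta=-1$. Choose $\alpha',\beta'$ with $\alpha'\cdot\nabla_\theta P=\beta'\cdot\nabla_xP=1$. Put $c_1=\frac12\alpha^\top(\nabla_\theta^2P)\alpha$ and $c_2=\frac12\beta^\top(\nabla_x^2P)\beta$. With $\delta=2^{-B/3}$, define
$$\theta(\ell)=\theta_0+\delta a\,\alpha-\delta^2(b+c_1a^2)\alpha',\qquad x(z)=x_0+\delta u\,\beta+\delta^2(v-c_2u^2)\beta'.$$
Round all coordinates down to the given grid, obtaining $\hat\theta(\ell)$ and $\hat x(z)$. Rounding moves each coordinate by at most $\delta^3$. Taylor's theorem therefore gives, uniformly on $L_0\times A_0$,
$$P(\hat\theta(\ell),\hat x(z))=\delta^2\rho(\ell,z)+O(\delta^3).$$
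So $h_{\hat\theta(\ell)}(\hat x(z))=\operatorname{sign}\rho(\ell,z)$ whenever $|\rho(\ell,z)|>C\delta$.

The coloring $\chi(\ell,z)=f(\hat\theta(\ell),\hat x(z))$ is Borel for any $f$, since $\hat\theta$ and $\hat x$ are Borel maps with finite range. Lemma 2 yields a crown provided $(qn)^{-Cqn}>C\delta$. This holds when $qn\log(qn)\le cB$ and $B$ is large.

For $q=1$, take instead $u_i=(i-1)/n$ and
$$z_i=\Big(u_i,\ \frac{u_i^2}2\Big),\qquad\ell_i=\Big(u_i,\ \frac1{4n^2}-\frac{u_i^2}2\Big).$$
Then $\rho(\ell_i,z_j)=\frac12(u_i-u_j)^2-\frac1{4n^2}$. This gives a crown whenever $1/(4n^2)>C\delta$. □

*Proof of Theorem 5(b).* Let $n=\lfloor1/(4\epsilon)\rfloor$, and choose $B$ large enough for Lemma 3 to give a crown of size $n+1$. The grid is countable, so almost every translate of it misses $Z$. Use such a translate. By Proposition 1, expected error at most $\epsilon$ requires $n-|S|\le2n^2\epsilon\le n/2$. Hence $|S|\ge n/2\ge1/(16\epsilon)$. □

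### 7.4 Classes without a pivot

We use the following standard facts from real algebraic geometry (see Bochnak et al., 1998).

- The common real zeros of two coprime polynomials have codimension at least $2$.
- A semialgebraic function satisfies a nontrivial polynomial equation, and is analytic off a closed semialgebraic set with empty interior.
- The sets in a semialgebraic family have a uniformly bounded number of connected components.
- If a semialgebraic set $Y\subset\mathbb R^p\times\mathbb R^k$ has codimension at least $2$, so does its section $Y_x\subset\mathbb R^p$ for all $x$ outside a set of measure zero.
- Removing a closed semialgebraic set of codimension at least $2$ does not disconnect a connected open set.

*Proof of Lemma 4.* After factoring, we may assume that the defining polynomials are irreducible and pairwise non-proportional. Call one *mixed* if it involves both $\theta$ and $x$. Put the zeros of the others into $\Theta_0$ or $X_0$.

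Let $Y$ consist of the points where two defining polynomials vanish, and the points where a mixed $P$ vanishes together with $\nabla_\theta P$ or with $\nabla_xP$. An irreducible polynomial is coprime to each of its nonzero partial derivatives. So $Y$ has codimension at least $2$.

Near a zero of a mixed $P$ outside $Y$, the label depends only on the sign of $P$. Call $P$ *active* if, near some such zero, the labels on its two sides differ. Outside $Y$ and the zeros of the unmixed and active polynomials, the label agrees almost everywhere with a locally constant function. It therefore suffices to cover the zeros of each active $P$, after enlarging $\Theta_0$ and $X_0$, by finitely many null sets of the form $\{\phi(x)=\tau(\theta)\}$.

*Local structure.* Fix a zero witnessing that $P$ is active, and move it to the origin. After reordering coordinates, write $\theta=(\theta_1,\theta')$ and $x=(x_1,x')$, with $\partial_{\theta_1}P\neq0$ and $\partial_{x_1}P\ne0$ there. Locally the zero set is a graph $x_1=F(\theta,x')$, where $F$ is analytic and semialgebraic and $\partial_{\theta_1}F\ne0$.

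At every nearby point of the graph, one of the functions $\pm(x_1-F)$ satisfies the first two conditions for a pivot. So the third condition fails. The vectors orthogonal to $\nabla_x(x_1-F)$ are $(\nabla_{x'}F\cdot\beta',\beta')$ with $\beta'$ arbitrary. Hence
$$\alpha^\top(\nabla_\theta\nabla_{x'}F)\beta'=0\qquad\text{for all }\alpha\perp\nabla_\theta F\text{ and all }\beta'.$$
Every $x'$-derivative of $\nabla_\theta F$ is thus parallel to $\nabla_\theta F$. It follows that the direction of $\nabla_\theta F$ does not depend on $x'$.

Put $g(\theta)=F(\theta,0)$. In the local coordinates $(g,\theta')$, the function $F$ then does not depend on $\theta'$. So $F(\theta,x')=\tilde F(g(\theta),x')$ with $\partial_g\tilde F\ne0$. Solving $x_1=\tilde F(g,x')$ for $g$ shows that the zero set of $P$ is locally
$$\{g(\theta)=\tilde g(x)\},$$
where $g$ and $\tilde g$ are nonconstant, analytic and semialgebraic.

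*Global structure.* Choose irreducible real polynomials $E(y,\theta)$ and $\tilde E(y,x)$ with $E(g(\theta),\theta)=0$ and $\tilde E(\tilde g(x),x)=0$ near the origin. Both have positive degree in $y$. Their resultant in $y$ vanishes on a piece of codimension $1$ of the zero set of $P$, so it is divisible by $P$. Add the zeros of their leading coefficients to $\Theta_0$ and $X_0$. At every remaining zero of $P$, the polynomials $E(\cdot,\theta)$ and $\tilde E(\cdot,x)$ have a common complex root.

List their complex roots in lexicographic order as $y_i(\theta)$ and $\tilde y_l(x)$. These are semialgebraic functions, and after enlarging $\Theta_0$ and $X_0$ they are analytic off those sets.

No $\tilde y_l$ is constant on an open set. If it were, the real minimal polynomial of that constant would divide $\tilde E$. By irreducibility, $\tilde E$ would not involve $x$, and $\tilde g$ would be constant.

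Hence, for all but finitely many real $\omega$, every function $\operatorname{Re}\tilde y_l+\omega\operatorname{Im}\tilde y_l$ is nonconstant on every component of $\mathbb R^k\setminus X_0$. Fix such an $\omega$. For each pair $(i,l)$ include
$$\phi=\operatorname{Re}\tilde y_l+\omega\operatorname{Im}\tilde y_l,\qquad\tau=\operatorname{Re}y_i+\omega\operatorname{Im}y_i,$$
extended by zero on the exceptional sets. The sets $\{\phi(x)=\tau(\theta)\}$ cover the remaining zeros of $P$. Each has measure zero, because the level sets of a nonconstant analytic function on a connected open set do. □

*Proof of Theorem 5(a).* Let $\bar h$ be the locally constant function from Lemma 4. Let $Z$ consist of the complement of $\Omega$, the pairs at which $h$ differs from $\bar h$, and the pairs $(\theta,x)$ for which $Y_x$ has codimension less than $2$. This set has measure zero.

Take an instance avoiding $Z$. For each $j$, show the example with the largest value of $\phi_j$ below $\tau_j(\theta^*)$ and the example with the smallest value above it. Call these values $a_j$ and $b_j$, using $-\infty$ or $+\infty$ when there is no such example. The instance has no ties, so every surviving hypothesis lies in the open set
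$$V=\{\theta\notin\Theta_0:\ a_j<\tau_j(\theta)<b_j\text{ for all }j\}.$$
This set has at most $K$ connected components, where $K$ depends only on $\mathcal H$.

Fix a component $V'$ and an example $x\in\mathcal X$. For every $j$ we have $\phi_j(x)\notin(a_j,b_j)$. So $(V'\setminus Y_x)\times\{x\}$ is contained in $\Omega$. It is connected, so $\bar h$ is constant on it. Hence all surviving hypotheses in $V'$ label the pool in the same way.

At most $K-1$ wrong labelings remain, and one further example eliminates each. Thus $\mathrm{OPT}(0)\le2J+K-1$. □

### 7.5 Finite precision

*Proof of Theorem 6.* Let $K\le2^{CB}$ bound both the number of $B$-bit examples and the number of $B$-bit parameter vectors.

*Lower bounds.* Apply Lemma 3 to the untranslated grid. For large $B$, the resulting crowns have $B$-bit coordinates. By Proposition 1, a crown of size $n$ forces $\mathrm{OPT}(0)\ge n-1$. The case $q=1$ gives the lower bound in (a). The upper bound in (a) holds because a pool has at most $K$ examples.

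Those crowns also contain two hypotheses that disagree on an example, so $\mathrm{Cost}(B,q)\ge1$ for all $q$. For (b), take $n=\lfloor cB/(q\log B)\rfloor$, with $c\le1$ as in Lemma 3. If $n\ge2$, the cost is at least $n-1\ge cB/(3q\log B)$. If $n<2$, this last quantity is below $1$, so the same bound holds.

*One-bit explanations.* Choose the bits $f(\theta,x)$ independently and uniformly over all $B$-bit pairs. Suppose some instance has an inclusion-minimal exact teaching set $S$ containing distinct examples $x_1,\dots,x_n$. By minimality, for each $i$ some hypothesis $\theta_i$ survives $S\setminus\{x_i\}$ but not $x_i$. These hypotheses are distinct from each other and from $\theta^*$, and
$$f(\theta_i,x_j)=f(\theta^*,x_j)\qquad\text{for all }i\ne j.$$
The probability that any such configuration exists is at most $K^{2n+1}2^{-n(n-1)}$. This is below $1$ for $n=\lceil3\log_2K\rceil+2$. Hence $\mathrm{Cost}(B,2)=O(B)$.

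*The confidence scheme.* On $B$-bit inputs, a nonzero value of an integer polynomial has absolute value between $2^{-O(B)}$ and $2^{O(B)}$. So the report for each defining polynomial takes $O(B)$ values, and the scheme has $B^{O(1)}$ symbols.

Let $\theta$ survive the examples chosen in §5, and fix a defining polynomial $P$. If $x\in\mathcal X$ has $P(\theta^*,x)=0$, then $\psi(x)$ lies in the span of the first group. The vector $w(\theta)$ is orthogonal to that span, so $P(\theta,x)=0$.

Otherwise, expand in the second group $x_1,\dots,x_d$, where $d\le D$:
$$\frac{\psi(x)}{P(\theta^*,x)}=\sum_{i=1}^dc_i\,\frac{\psi(x_i)}{P(\theta^*,x_i)}.$$
Replacing the $i$-th basis vector by the left side multiplies the volume by $|c_i|$. By maximality, $|c_i|\le1$. Since the explanations agree at $x_i$, the ratio $P(\theta,x_i)/P(\theta^*,x_i)$ differs from $1$ by less than $1/D$. Taking the inner product with $w(\theta)-w(\theta^*)$ gives
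$$\left|\frac{P(\theta,x)}{P(\theta^*,x)}-1\right|\le\sum_{i=1}^d\left|\frac{P(\theta,x_i)}{P(\theta^*,x_i)}-1\right|<1.$$
So every defining polynomial has the same sign at $(\theta,x)$ as at $(\theta^*,x)$, and $\theta$ has zero error. This proves (c).

For linear classifiers there is one defining polynomial, with $D=k+1$. This gives $O(B)$ symbols and at most $2k+2$ examples. Conversely, by (b), cost $t$ requires $q\ge cB/(t\log B)$. Taking logarithms completes the proof. □
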